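# A Short Proof of the Ahuja–Orlin Reductions for Inverse Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an inverse optimization problem, we are given a feasible solution $x^0$ and a cost vector $c$, and we seek the nearest cost vector under which $x^0$ is optimal. Ahuja and Orlin showed that, under the unweighted $L_1$ norm, the inverse shortest path problem (without negative cycles), assignment problem, minimum cut problem and minimum cost flow problem each reduce to one problem of the same kind. They also showed that, under the weighted $L_\infty$ norm, the three problems other than minimum cut reduce to a minimum ratio cycle problem. We derive all these results from one short lemma, without linear programming duality. Its first step also yields their polynomial-time binary search for the inverse minimum cut problem under the $L_\infty$ norm, for integer capacities and weights. For nonunit weights we show that their stopping argument has a gap. Our bound for an exact solution has the least common multiple of the weights where theirs has the largest weight.

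## 1. INTRODUCTION

Let **P** be the problem $\min\{cx : x\in\mathbf S\}$, and let $x^0\in \mathbf S$. A vector $d$ is *inverse feasible* if $x^0$ minimizes $dx$ over $\mathbf S$. The *inverse problem* asks for an inverse feasible $d$ minimizing $\|d-c\|_1=\sum_e|d_e-c_e|$. The *minimax inverse problem* asks for one minimizing $\|d-c\|_\infty=\max_e w_e|d_e-c_e|$, where the weights $w_e>0$ are given. In the minimum cut problem the capacities play the role of costs, and $d$ must also be nonnegative.

We briefly review the known proofs; Heuberger [2004] gives a wider survey. Zhang and Liu [1996, 1999] and Ahuja and Orlin [2001] formulate the inverse problem as a linear program, analyze it by duality, and specialize the outcome to networks. Ahuja and Orlin [1998] instead give a separate combinatorial argument for each problem. Güler [2008] extends their approach to tension problems. Short proofs for shortest paths and assignments under the $L_1$ norm are also given by Hajdu [2020] and reproduced by Bérczi, Mendoza-Cadena and Varga [2022].

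Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Parallel and opposite arcs are allowed. In the minimum cut problem, let **U** be the largest capacity, **W** the largest weight and, for integer weights, **L** their least common multiple. We prove the following.

**Theorem.** *Each problem in Table 1 reduces to the problem shown beside it. In the shortest path problem, $c$ is assumed to have no negative cycle. In the first six rows, an optimal $d$ is obtained in $O(m)$ time from an optimal solution of the problem on the right and its usual certificate (node labels or a maximum flow).*

| Inverse problem | Reduces to |
|---|---|
| Shortest path (unit weights, $L_1$) | One shortest path problem |
| Assignment (unit weights, $L_1$) | One assignment problem |
| Minimum cut (unit weights, $L_1$) | One minimum cut problem |
| Minimum cost flow (unit weights, $L_1$) | One unit capacity circulation problem |
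| Shortest path, assignment, minimum cost flow (unit weights, $L_\infty$) | One minimum mean cycle problem |
| The same three problems (positive weights, $L_\infty$) | One minimum ratio cycle problem |
| Minimum cut (integer capacities, unit weights, $L_\infty$) | $O(\log(m\mathbf U))$ minimum cut problems |
| Minimum cut (integer capacities and weights, $L_\infty$) | $O(\log(m\mathbf{UL}))$ minimum cut problems |

**Table 1.** The reductions proved in this paper.

Without parallel arcs we have $\log m=O(\log n)$, and the first seven rows are those of Ahuja and Orlin [1998]. The last row falls short of their stated bound $O(\log(n\mathbf{UW}))$. We prove that this many cuts reach the accuracy at which their search stops, but we do not prove that they give the exact optimum. Section 7 shows that their argument does not prove this either.

The algorithms are essentially theirs. So are the idea of a lower bound from a competing solution and the deletion of backward arcs in the cut problem. Our contribution is to treat the first six rows as one construction: *take a vector $p$ under which $x^0$ is plainly optimal, and overwrite $c$ by $p$ wherever $c$ rewards a move away from $x^0$ more than $p$ does.* Feasibility and optimality are then proved once, for cuts and flows and for both norms. There is no linear program to dualize, no decomposition into negative cycles, no translation of costs between two networks, and no separate argument for weights. For paths or assignments alone, the known proofs are already as short as ours; the saving is in the theorem as a whole.

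## 2. PRELIMINARIES

We use two textbook facts (see Ahuja, Magnanti and Orlin [1993]), and recall why they hold. A *tension* is a vector of the form $p_{ij}=\pi_j-\pi_i$ for some node labels $\pi$.

**Property 1.** *If a network with arc lengths $\ell$ has no negative cycle, then some tension $p$ satisfies $p\le \ell$.*

Indeed, take $\pi_j$ to be the least length of a walk, possibly empty, that ends at $j$.

**Property 2.** *The value of an $s$-$t$ flow equals its total on the forward arcs of any $s$-$t$ cut minus its total on the backward arcs. A maximum flow fills the forward arcs, and vanishes on the backward arcs, of every minimum cut.*

The first claim is the sum of the conservation equations on the source side. For a maximum flow, the nodes reachable from $s$ by augmenting paths define a cut whose capacity equals the flow value. The second claim then follows from the first.

In each of our problems, the solutions satisfy bounds $0\le x\le h$:

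- **Minimum cost flow.** $\mathbf S$ consists of the flows that meet given supplies and demands, and $h$ is the capacity vector.
- **Shortest path.** $\mathbf S$ consists of the flows of one unit from $s$ to $t$, with $h=\infty$, and $x^0$ is a path. Thus $d$ is inverse feasible when it has no negative cycle and makes this path shortest.
- **Assignment.** All arcs go from $N_1$ to $N_2$, $\mathbf S$ consists of the incidence vectors of perfect matchings, and $h=1$.
- **Minimum cut.** We identify an $s$-$t$ cut with its set of forward arcs. $\mathbf S$ consists of the incidence vectors of these sets, and $h=1$.

An arc $e$ has two *directions*, $e$ itself and its reversal $\bar e$. We extend every cost vector $v$ by $v(e)=v_e$ and $v(\bar e)=-v_e$, and we write $v(Y)=\sum_{a\in Y}v(a)$. The reciprocal weights are extended without a sign: $\tau(e)=\tau(\bar e)=1/w_e$. The *residual network* consists of the directions in which the bounds allow $x^0$ to move:
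$$H=\{e: x^0_e<h_e\}\cup\{\bar e: x^0_e>0\}.$$

**Lemma 1.** *If $p$ is inverse feasible and $d\ge p$ on $H$, then $d$ is inverse feasible (provided, for cuts, that $d$ is nonnegative).*

**Proof.** Let $x\in\mathbf S$. If $x_e>x^0_e$, then $e\in H$ and $d_e\ge p_e$. If $x_e<x^0_e$, then $\bar e\in H$ and $d_e\le p_e$. Hence $d\cdot(x-x^0)\ge p\cdot(x-x^0)\ge0$. ♦

Given $p$, call a direction $a\in H$ *violated* if $c(a)<p(a)$. Our construction is

$$d^*_e=\begin{cases}p_e&\text{if } e \text{ or } \bar e \text{ is violated},\\ c_e&\text{otherwise.}\end{cases}\tag{2.1}$$

Call a set $Y\subseteq H$ a *witness* if $d(Y)\ge0$ for every inverse feasible $d$.

**Lemma 2.** *Let $p$ be inverse feasible and let $Y$ be a witness.*

*(a) Suppose that $p(Y)=0$, that $c\le p$ on $Y$, and that $c\ge p$ on $H\setminus Y$. Then $d^*$ solves the inverse problem, with value $-c(Y)$.*

*(b) Suppose that $Y\neq\emptyset$, that $\delta=-c(Y)/\tau(Y)\ge0$, and that $p\le c+\delta\tau$ on $H$. Then $d^*$ solves the minimax inverse problem, with value $\delta$.*

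**Proof.** We have $d^*\ge p$ on $H$, and every entry of $d^*$ comes from $c$ or $p$. So $d^*$ is inverse feasible by Lemma 1.

Each changed arc has exactly one violated direction $a$, and its cost changes by $p(a)-c(a)$ in absolute value. In case (a), every violated direction lies in $Y$, and $p=c$ on the rest of $Y$. Hence $\|d^*-c\|_1=p(Y)-c(Y)=-c(Y)$. In case (b), each change is at most $\delta\tau(a)$, so $\|d^*-c\|_\infty\le\delta$.

On the other hand, every inverse feasible $d$ satisfies
$$-c(Y)\le (d-c)(Y)\le\min\{\|d-c\|_1,\ \tau(Y)\,\|d-c\|_\infty\}.$$
The $L_1$ bound holds because opposite directions in $Y$ cancel, so that each arc contributes at most once. ♦

For paths, assignments and cuts, $x^0$ is the incidence vector of an arc set $X^0$, and part (a) takes the following form.

**Corollary.** *Let $X^*\subseteq A$ satisfy $d(X^0)\le d(X^*)$ for every inverse feasible $d$. Let $p$ be inverse feasible, with*
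$$p\le c \text{ on } A,\qquad p=c \text{ on } X^*,\qquad p(X^0)=p(X^*).\tag{2.2}$$
*Then replacing $c$ by $p$ on $X^0$ solves the inverse problem, with value $c(X^0)-c(X^*)$.*

**Proof.** Let $Y$ consist of the arcs of $X^*\setminus X^0$ and the reversals of the arcs of $X^0\setminus X^*$. Then $v(Y)=v(X^*)-v(X^0)$ for every cost vector $v$, so $Y$ is a witness and $p(Y)=0$. By (2.2), $c\ge p$ on all arcs and $c\le p$ on all reversals. Equality holds on the arcs in $Y$ and on the reversals in $H\setminus Y$, since these come from $X^*$. So Lemma 2(a) applies, and (2.1) replaces $c$ by $p$ on $X^0$ and changes nothing else. ♦

It remains to choose $p$ and $Y$. Call a set of directions *balanced* if it enters every node as often as it leaves it. Outside the cut problem, two observations supply the choices.

- *Every tension $p$ is inverse feasible.* Indeed, $px$ depends only on the supplies and demands, so it is constant on $\mathbf S$.
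- *Every balanced set $Y\subseteq H$ is a witness, and $p(Y)=0$ for every tension $p$.* Indeed, pushing a small amount $\varepsilon>0$ along $Y$ (one unit, for assignments) keeps $x^0$ in $\mathbf S$ and changes $dx^0$ by $\varepsilon\, d(Y)$. In the sum $p(Y)$, the node labels cancel.

## 3. THE INVERSE SHORTEST PATH AND ASSIGNMENT PROBLEMS

Let $X^*$ be a shortest path or an optimal assignment under $c$. As $X^*$ is a feasible solution, $d(X^0)\le d(X^*)$ for every inverse feasible $d$. Every tension is inverse feasible and has $p(X^0)=p(X^*)$. So the Corollary needs only a tension $p\le c$ with equality on $X^*$.

For paths, let $\pi_j$ be the distance from $s$ to $j$. (Any node that $s$ cannot reach is first joined to $s$ by an auxiliary arc of large cost directed out of $s$.)

For assignments, apply Property 1 to $G$ together with the reversals of the arcs of $X^*$, with lengths $c$. A cycle in this network either consists of an arc and its reversal, or is an alternating cycle for $X^*$. In neither case is it negative, since $X^*$ is optimal. The resulting tension has $p\le c$ on $A$, and $p\ge c$ on $X^*$ because of the reversals.

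In both cases, then, we solve the original problem and give each arc $(i,j)\in X^0$ the cost $\pi_j-\pi_i$.

## 4. THE INVERSE MINIMUM CUT PROBLEM

Here $c=u$ is the capacity vector. Let $X^0$ and $B$ be the forward and backward arcs of the given cut. In the network $G-B$, find a maximum flow $p$ and a minimum cut $X^*$. Set $p=0$ on $B$.

By Property 2, we have $p\le u$ with equality on $X^*$, and both $p(X^*)$ and $p(X^0)$ equal the value of $p$. Every cut $X$ of $G$ has $p(X)$ at least this value. Thus $p$ is inverse feasible and satisfies (2.2).

Now let $d$ be inverse feasible, and take a maximum flow in $G$ under the capacities $d$. By Property 2, it has value $d(X^0)$ and vanishes on $B$. It is therefore a flow in $G-B$, and so $d(X^0)\le d(X^*)$.

The Corollary now applies. Lowering each capacity on $X^0$ to its flow $p_e$ is optimal, and the total change is $u(X^0)-u(X^*)$.

## 5. THE INVERSE MINIMUM COST FLOW PROBLEM

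Let $Y$ be a balanced subset of $H$ of least cost $c(Y)$. Finding it is a minimum cost circulation problem in $H$ with unit capacities.

Form a network from $H$ by reversing each member of $Y$ and negating its cost. This network has no negative cycle. Otherwise, adding to $Y$ the unreversed members on the cycle, and removing the reversed ones, would give a cheaper balanced set.

Property 1 therefore gives a tension $p$ with $p\le c$ on $H\setminus Y$ and $-p\le -c$ on $Y$. These are the usual optimal labels of the circulation problem. By Lemma 2(a), the vector (2.1) is optimal, with value $-c(Y)$.

## 6. THE MINIMAX INVERSE MINIMUM COST FLOW PROBLEM

The following argument covers shortest paths and assignments as well, and it allows arbitrary positive weights.

If $H$ has no negative cycle, Property 1 gives a tension $p\le c$ on $H$. Then $c$ itself is inverse feasible by Lemma 1.

Otherwise, let $Y$ be a cycle of $H$ minimizing $c(Y)/\tau(Y)$, and write the minimum as $-\delta<0$. The lengths $c+\delta\tau$ have no negative cycle in $H$, so Property 1 gives a tension $p\le c+\delta\tau$ on $H$. By Lemma 2(b), the vector (2.1) is optimal, with value $\delta$.

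For unit weights we have $\tau(Y)=|Y|$, so $Y$ is a minimum mean cycle.

## 7. THE MINIMAX INVERSE MINIMUM CUT PROBLEM

We use the capacities introduced by Ahuja and Orlin [1998]; Bérczi, Mendoza-Cadena and Varga [2023] use such vectors for general set families. For $\delta\ge0$, put

$$d^\delta_e=\begin{cases}\max\{0,\ u_e-\delta/w_e\}&\text{if } e\in X^0,\\ u_e+\delta/w_e&\text{otherwise.}\end{cases}\tag{7.1}$$

For each cut $X$, the function
$$\varphi_X(\delta)=d^\delta(X\setminus X^0)-d^\delta(X^0\setminus X)$$
is continuous, nondecreasing, and nonnegative at $\delta=\mathbf{UW}$. Let $\delta_X$ be the least $\delta\geq 0$ with $\varphi_X(\delta)\ge0$, and let $\delta^*=\max_X\delta_X$. Then $d^\delta$ is inverse feasible exactly when $\delta\ge\delta^*$. One minimum cut computation under $d^\delta$ either confirms that $\delta\ge\delta^*$ or returns a cut $X$ with $\delta_X>\delta$.

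If $d$ is inverse feasible and $\delta=\|d-u\|_\infty$, then $d^\delta\ge d$ on $H$. Lemma 1 shows that $d^\delta$ is inverse feasible, so $\delta\ge\delta^*$. Since $\|d^{\delta^*}-u\|_\infty\le\delta^*$, the vector $d^{\delta^*}$ is optimal.

Now let the capacities and weights be integers. If $\delta_X>0$, then just to the left of $\delta_X$ we have $\varphi_X(\delta)=g\delta-\alpha$. Here $\alpha$ is an integer, and $g>0$ is a sum of at most $m$ terms $1/w_e$. Thus $\mathbf Lg$ is an integer, and $\delta_X=\mathbf L\alpha/(\mathbf Lg)$ has denominator at most $m\mathbf L$. Distinct values $\delta_X$ consequently differ by at least $1/(m\mathbf L)^2$.

Test $\delta=0$, and stop if $\delta^*=0$. Otherwise bisect $(0,\mathbf{UW}]$, keeping $\delta^*$ in the current interval, until the length is below $1/(m\mathbf L)^2$. Let $X$ be the cut returned at the final left endpoint. Both $\delta_X$ and $\delta^*$ lie in the final interval, so they are equal. We compute $\delta_X$ by scanning the at most $m+1$ linear pieces of $\varphi_X$. (Finishing a bisection with such a Newton step is a known device; compare Tayyebi, Mohammadi and Kazemi [2018].)

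Since $\mathbf W\le\mathbf L\le\mathbf W^m$, the search uses $O(\log(m\mathbf{UL}))$ minimum cut computations and runs in polynomial time. For unit weights, $\mathbf L=1$. This completes the proof of the Theorem. ♦

### Weighted Version

For any positive weights and $0<\varepsilon<\mathbf{UW}$, the right endpoint after $\lceil\log_2(\mathbf{UW}/\varepsilon)\rceil$ bisection steps gives an inverse feasible vector whose value is within $\varepsilon$ of optimal. Ahuja and Orlin [1998] stop at $\varepsilon=1/(4m^2\mathbf W^2)$, which for integer data takes $O(\log(m\mathbf{UW}))$ steps. Their argument for exactness needs an interval of this length to contain only one breakpoint of the minimum cut value under $d^\delta$. This can fail.

Take nodes $s,v_1,v_2,t$ and five arcs:

- the arc $(s,v_1)$, with capacity 5 and weight 1, which forms $X^0$;
- the arc $(v_1,v_2)$, with capacity 4 and weight $k$;
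- three arcs $(v_2,t)$, each of capacity 1, with weights $1$, $k-1$ and $k+1$.

Put $\eta=2/(k^3-k)$. For $\delta\le5$, the minimum cut value under $d^\delta$ is
$$\min\{\,5-\delta,\ \ 4+\delta/k,\ \ 3+(1+2/k+\eta)\delta\,\}.$$
It has breakpoints at $1/(1+1/k+\eta)$ and at $\delta^*=1/(1+1/k)$. They differ by less than $\eta$. For $k\ge203$, this is less than $1/(100(k+1)^2)=1/(4m^2\mathbf W^2)$.

The example refutes the separation of breakpoints, not the bound itself. We leave open whether $O(\log(m\mathbf{UW}))$ minimum cut computations always suffice for an exact solution.
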